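\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
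\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{\textbf{Strong locking capacity equals quantum capacity\\
for all finite-dimensional channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the \emph{strong locking capacity}
[Guha \emph{et al.}, \emph{Phys.~Rev.~X} \textbf{4}:011016, 2014]
of every finite-dimensional quantum channel equals its quantum capacity.
The former is the largest rate at which a message can be sent, using a
secret key of sublinear length, while staying hidden from every
measurement of the channel input. In particular, it never exceeds the
private capacity.

For the \emph{weak locking capacity}, only measurements of the environment
are considered. We prove that it vanishes whenever a finite-dimensional
channel of zero private capacity is followed by any positive amount of
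depolarizing or erasure noise. Outside a set of channels of measure zero,
it is therefore positive exactly when the private capacity is. It also
follows that the weak locking capacity is discontinuous, and that it is not
additive even when one of the two channels is noiseless. These results
answer questions of Guha \emph{et al.}\ and of Winter.

The proofs extend to the pure-loss bosonic channel with a mean photon number
constraint and arbitrary encodings. We determine its strong locking
capacity, and show that its weak locking capacity is zero at every
transmissivity below $1/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A short key can hide a long random message from every measurement of a
quantum ciphertext~\cite{DHLST,HLSW,FHS}. This effect, information locking,
gives a weaker kind of secrecy than composable privacy~\cite{KRBM}, and one
may hope that in return it tolerates more noise. This hope is behind Lloyd's
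quantum enigma machines~\cite{Lloyd} and the locking capacities of Guha
\emph{et al.}~\cite{Guha}. It received strong support from
Winter~\cite{Winter}, who found a channel with positive weak locking
capacity that gives the eavesdropper exactly what it gives the receiver.
Here we determine how much noise locking can survive.

\medskip
Let $\cN$ be a channel from $A$ (Alice) to $B$ (Bob), with Stinespring
isometry $V:A\to B\ox E$ and complementary channel $\cN^c$ from $A$ to $E$
(Eve). Systems are finite-dimensional unless we say otherwise, and
logarithms are binary. A code of block length $n$ has a uniform message $M$,
an independent key $K$, signal states $\rho_{mk}$ on $A^n$, and a decoding
POVM on $B^n$ for each value of the key. Write $\epsilon$ for its average
error probability and $\rho_m=\mathbb{E}_k\,\rho_{mk}$. As in~\cite{Winter},
the code is \emph{$\delta$-strongly-locked} if for every POVM $(\Gamma_y)$
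on $A^n$ there is a distribution $(\Omega_y)$ with
\begin{equation}
  \label{eq:locked}
  \frac{1}{|M|}\sum_{m,y}\bigl|\tr\rho_m\Gamma_y-\Omega_y\bigr|\leq\delta .
\end{equation}
It is \emph{$\delta$-weakly-locked} if the same holds for the states
$(\cN^c)^{\ox n}(\rho_m)$ and all POVMs on $E^n$. The strong and weak
locking capacities $L_S(\cN)$ and $L_W(\cN)$ are the largest asymptotic
rates $\frac1n\log|M|$ of such codes with $\epsilon,\delta\to0$ and
$\log|K|=o(n)$.

We compare them with the quantum and private
capacities~\cite{Devetak,CWY},
\begin{align}
  Q(\cN)&=\sup_n\frac1n\max_{\sigma}\ \bigl[S(B^n)-S(E^n)\bigr],
     \label{eq:Q}\\
  P(\cN)&=\sup_n\frac1n\max_{\{p_x,\sigma_x\}}\ \bigl[I(X:B^n)-I(X:E^n)\bigr],
     \label{eq:P}
\end{align}
where the maxima are over states and ensembles on $A^n$, respectively. The
accessible information $\Iacc(X:A^n)$ is the supremum of $I(X:Y)$ over the
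outcomes $Y$ of measurements on $A^n$.

\begin{remark}
\label{rem:entropic}
Our converses use only two properties of a sequence of locking codes:
\begin{equation}
  \label{eq:entropic}
  S(M|B^n)=o(n),\qquad\text{and}\qquad
  \Iacc(M:A^n)=o(n)\ \text{ or }\ \Iacc(M:E^n)=o(n),
\end{equation}
in the strong or the weak case, respectively. Indeed, Fano's inequality gives
\[
  \log|M|-S(B^n)\leq S(M|B^n)\leq 1+\epsilon\log|M|+\log|K|.
\]
Hence $\log|M|=O(n)$, and the first property follows. The second follows
from eq.~\eqref{eq:locked} and the continuity bound~\eqref{eq:AFW} below.
So the converses also cover the stricter security criterion
of~\cite{Guha}, and the variant in~\cite{Winter} in which $o(n)$ private
noiseless qubits replace the key. All asymptotic statements may be read
along any infinite set of block lengths.
\end{remark}

Guha \emph{et al.}~\cite{Guha} showed that $Q\leq L_S\leq L_W$ and
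$P\leq L_W$, and that entanglement-breaking channels have $L_W=0$. They also
bounded $L_W$ by the regularization of
\begin{equation}
  \label{eq:upper}
  L_W^{(u)}(\cN)=\max_{\{p_x,\sigma_x\}}\ I(X:B)-\Iacc(X:E),
\end{equation}
and left open how $L_S$ compares with $P$. Winter~\cite{Winter} considered
the channels $\cS_k$ from $\Sym^k(\CC^d)$ to $\CC^d$ which give one particle
to Bob and $k-1$ to Eve. For $k\geq2$ they are anti-degradable, so
$P=Q=0$. He proved $L_W(\cS_2)\geq\frac12\log d$, and suggested that
$L_S(\cS_k)$ and $L_W(\cS_k)$ should be positive for all $k\geq2$. He also
asked whether $L_W$ always equals the amortized capacity
\[
  \overline{L}_W(\cN)=\sup_\ell\ L_W(\cN\ox\id_\ell)-\log\ell .
\]
Lupo and Lloyd~\cite{LL1,LL2,LL3} proposed locking protocols for very noisy
channels. These consume key at a linear rate, and replenish it under the
assumption that Eve's quantum memory has a finite lifetime, so they fall
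outside the present model.

It is instructive to consider first a channel that preserves the Holevo
information of an ensemble \emph{exactly}. It is then reversible on the
ensemble. By the Koashi--Imoto theorem~\cite{KI,HJPW}, the information
splits into a classical part, which Eve can read, and a quantum part, which
the channel transmits perfectly. This suggests $L_S=Q$. A locking code,
however, may lose $o(n)$ bits of Holevo information, and the structure
theorem is not stable even under much smaller losses~\cite{ILW}. Moreover,
$o(n)$ bits can change the accessible information by $\Omega(n)$: that is
the locking effect itself.

We get around this by constructing Eve's measurement from universal recovery
maps~\cite{FR,SFR}, applied repeatedly. The measurement may change the
global state completely, but it barely changes the joint state of the output
and the environment of a typical single channel use. As far as entropies are
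concerned, the state after the measurement is therefore still one that the
channel could have produced, and eqs.~\eqref{eq:Q} and~\eqref{eq:P} apply to
it.

This is set up in Section~\ref{sec:tools}. In Section~\ref{sec:strong} we
prove $L_S=Q$ for all finite-dimensional channels. In
Section~\ref{sec:weak}, still in finite dimension, we prove that $L_W=0$ if
a channel with $P=0$ is followed by arbitrarily weak noise of a common kind.
There we also show that $L_W\neq\overline{L}_W$. Section~\ref{sec:loss}
treats the pure-loss channel with an energy constraint, and
Section~\ref{sec:further} lists some open questions.

\section{Measurements that single environments barely notice}
\label{sec:tools}
Let $h$ be the binary entropy and $g(t)=(1+t)\log(1+t)-t\log t$, which is
increasing for $t\geq0$. We use three known facts. In all of them the system
$C$ may be separable infinite-dimensional, with the entropies finite.

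The first is the theorem of Sutter, Fawzi and
Renner~\cite[Thm.~2.1, Rem.~2.3]{SFR}. For every state $\rho^{XC}$ there is
a channel $\cR$ from $C$ to $XC$ with $\cR(\rho^C)=\rho^{XC}$, such that for
\emph{every} extension $\rho^{XCG}$ the squared fidelity between
$\rho^{XCG}$ and $\cR(\rho^{CG})$ is at least $2^{-I(X:G|C)}$. For us, $X$
is always finite and classical, also in the extensions. We may then dephase
the output $X$, which makes $\cR$ an instrument on $C$. By the Fuchs--van de
Graaf inequality and $1-2^{-t}\leq t$,
\begin{equation}
  \label{eq:SFR}
  \tfrac12\bigl\|\cR(\rho^{CG})-\rho^{XCG}\bigr\|_1\leq\sqrt{I(X:G|C)_\rho}\,.
\end{equation}
The second is the Alicki--Fannes inequality, in the form
of~\cite[Lemma~2]{AFW}:
\begin{equation}
  \label{eq:AFW}
  \bigl|S(G|C)_\rho-S(G|C)_\sigma\bigr|\leq 2t\log|G|+g(t),
  \qquad t=\tfrac12\|\rho-\sigma\|_1 .
\end{equation}
The third concerns a projector $\Pi$, a state $v$, and the channel
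$\cF(\sigma)=\Pi\sigma\Pi+v\tr[(\1-\Pi)\sigma]$. By the gentle measurement
lemma~\cite{gentle}, also if $\sigma$ includes a further system $C$,
\begin{equation}
  \label{eq:gentle}
  \tfrac12\|\cF(\sigma)-\sigma\|_1\leq2\sqrt{\tr(\1-\Pi)\sigma}\,.
\end{equation}

The following lemma is the core of the paper. Recovery maps were iterated
before by Li and Winter~\cite{LiWinter}, to construct symmetric extensions.
Here we choose a new map after each outcome, in order to use up the
information that $C$ holds about $X$.

\begin{lemma}
\label{lemma:readout}
Let $\rho^{XC}$ be a cq-state with $S(C)<\infty$, and let $r\geq1$ be an
integer. There is an instrument from $C$ to $C$, with a finite outcome $Y$
and depending only on $\rho^{XC}$ and $r$, such that the resulting state
$\omega$ has the following properties.
\begin{enumerate}
\item[(i)] $\omega^C=\rho^C$.
\item[(ii)] $I(X:C|Y)_\omega\leq S(C)_\rho/r$.
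\item[(iii)] If the instrument is applied to an extension $\rho^{XCG}$ with
$|G|\leq d$ and $I(X:G|C)_\rho\leq\gamma$, then
$\frac12\|\omega^{CG}-\rho^{CG}\|_1\leq\tau_r(\gamma,d)$.
\end{enumerate}
Here $\tau_0=0$ and
$\tau_{j+1}=\tau_j+\sqrt{\gamma+2\tau_j\log d+g(\tau_j)}$. In particular,
$\tau_r(\gamma,d)\to0$ as $\gamma\to0$, for fixed $r$ and $d$.
\end{lemma}

\begin{proof}
We define states $\rho_j$ on $XY^jC$, where $Y^j=Y_1\ldots Y_j$, starting
from $\rho_0=\rho$. Given $Y^j=y$, let $\rho_{j,y}^{XC}$ be the conditional
state and $\cR_y$ its recovery instrument. Apply $\cR_y$ to $C$ and call its
classical output $Y_{j+1}$. The original register $X$ is not touched. This
gives $\rho_{j+1}$. Entropies of $\rho_j$ carry the subscript $j$.

Since $\cR_y(\rho_{j,y}^C)=\rho_{j,y}^{XC}$, the state of $Y_{j+1}Y^jC$ in
$\rho_{j+1}$ is the state of $XY^jC$ in $\rho_j$. Thus $\rho_j^C=\rho^C$ for
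all $j$, and
\[
  S(C|Y^{j+1})_{j+1}=S(C|XY^j)_j=S(C|Y^j)_j-I(X:C|Y^j)_j .
\]
The $Y^j$ are classical, so these conditional entropies are non-negative.
Summing gives $\sum_{j=0}^{r-1}I(X:C|Y^j)_j\leq S(C)$. We stop at a $j<r$
with the smallest summand, and put $Y=Y^j$ and $\omega=\rho_j$. This proves
(i) and (ii).

For (iii), run the same steps on the extension, and let
$t_j=\frac12\|\rho_j^{CG}-\rho^{CG}\|_1$. Apply eq.~\eqref{eq:SFR} to each
$\rho_{j,y}^{XCG}$, trace out the classical register, and average over $y$.
By the triangle inequality and the concavity of the square root,
\[
  t_{j+1}\leq t_j+\sqrt{I(X:G|CY^j)_j}\,.
\]
Conditioning reduces entropy, so $S(G|CY^j)_j\leq S(G|C)_j$. Data processing
gives $S(G|XCY^j)_j\geq S(G|XC)_0$. Therefore, by eq.~\eqref{eq:AFW},
\[\begin{split}
  I(X:G|CY^j)_j&\leq S(G|C)_j-S(G|XC)_0\\
   &=I(X:G|C)_0+S(G|C)_j-S(G|C)_0
   \ \leq\ \gamma+2t_j\log d+g(t_j).
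\end{split}\]
By induction, $t_j\leq\tau_j\leq\tau_r$ for all $j\leq r$.
\end{proof}

Because the instrument does not depend on $G$, it serves many systems $G_i$
at once. We make all their conditional mutual informations small by
conditioning on a few of them, as is done in work on quantum
Darwinism~\cite{BPH,QR}. For $T\subseteq\{1,\ldots,n\}$ we write
$G_T=\bigotimes_{i\in T}G_i$.

\begin{proposition}
\label{prop:readout}
Fix a system $G$. Let $\rho^{XFG^n}$ be a sequence of cq-states with
$S(F)=O(n)$ and $I(X:G^n|F)=o(n)$. Then there are sets $T$ with $|T|=o(n)$,
and instruments on $C=FG_T$ with outcome $Y$, such that the resulting states
$\omega^{XYFG^n}$ satisfy
\[
  \omega^C=\rho^C,\qquad
  I(X:C|Y)_\omega=o(n),\qquad
  \frac1n\sum_{i=1}^n\bigl\|\omega^{FG_i}-\rho^{FG_i}\bigr\|_1\to0 .
\]
\end{proposition}

\begin{proof}
Choose positive numbers $\gamma_n\to0$ with $I(X:G^n|F)\leq\gamma_n^2n$.
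Start with $T=\emptyset$. As long as some $i\notin T$ has
$I(X:G_i|FG_T)>\gamma_n$, add it to $T$. Each step raises $I(X:G_T|F)$ by
more than $\gamma_n$. So we end with $|T|\leq\gamma_nn$, and with
$I(X:G_i|C)\leq\gamma_n$ for all $i\notin T$.

Apply Lemma~\ref{lemma:readout} to $\rho^{XC}$, letting $r=r_n$ tend to
infinity so slowly that $\tau_{r_n}(\gamma_n,|G|)\to0$. Since $S(C)=O(n)$,
the first two claims follow from (i) and (ii). In the third, the terms with
$i\in T$ vanish by (i), and the others are at most
$2\tau_{r_n}(\gamma_n,|G|)$ by (iii).
\end{proof}

A state on $B^nE^n$ arises from a channel input if and only if it is
supported on $\Pi^{\ox n}$, where $\Pi=VV^\dagger$. This condition can be
checked one site at a time, a fact which also underlies the strong converses
of Beigi and Tomamichel~\cite{BT}. Define the \emph{defect} of a state as
\[
  \nu(\omega)=\frac1n\sum_{i=1}^n\tr\,\omega^{B_iE_i}(\1-\Pi).
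\]
A small defect can be removed at little cost in entropy. To see this we need
the continuity of the entropy in the quantum Wasserstein distance
of~\cite{DMTL}. A sharper form of the next lemma is due to De Palma and
Trevisan~\cite[Thm.~9.1]{DT}; Appendix~\ref{app:continuity} has a short proof
of the form we use.

\begin{lemma}
\label{lemma:continuity}
Let $\rho$ and $\sigma$ be states on $(\CC^d)^{\ox n}$. Suppose that
$\rho-\sigma=\sum_{i=1}^n\Delta_i$, where $\Delta_i$ is Hermitian, its
partial trace $\tr_i\Delta_i$ vanishes, and
$\frac12\sum_i\|\Delta_i\|_1\leq wn$. Then for every $0<\lambda<1$,
\[
  \frac1n\bigl|S(\rho)-S(\sigma)\bigr|
  \leq(w+\lambda)\log\frac{d^2}{\lambda}+h(\lambda)+2\lambda\log d .
\]
\end{lemma}

\begin{proposition}
\label{prop:repair}
Fix $V$, and let $\omega^{ZB^nE^n}=\sum_zp_z\proj{z}\ox\omega_z$ be a
sequence of cq-states with $\nu(\omega)\to0$. Then there are input states
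$\sigma_z$ on $A^n$ such that
$\widehat\omega=\sum_zp_z\proj{z}\ox V^{\ox n}\sigma_z(V^{\ox n})^\dagger$
satisfies
\[
  S(B^n|U)_{\widehat\omega}=S(B^n|U)_\omega+o(n),\qquad
  S(E^n|U)_{\widehat\omega}=S(E^n|U)_\omega+o(n),
\]
uniformly over all functions $U$ of $Z$.
\end{proposition}

\begin{proof}
Let $\cF$ be the channel in eq.~\eqref{eq:gentle}, with $\Pi=VV^\dagger$ and
$v$ supported on $\Pi$. Then $\widehat\omega=\cF^{\ox n}(\omega)$ has the
required form. For the states conditioned on $U=u$,
\[
  \omega_u-\widehat\omega_u
  =\sum_{i=1}^n\cF_1\cdots\cF_{i-1}\bigl(\omega_u-\cF_i(\omega_u)\bigr),
\]
where $\cF_i$ acts on $B_iE_i$. The $i$-th term has vanishing partial trace
over $B_iE_i$. By eq.~\eqref{eq:gentle} and concavity, half the sum of the
trace norms of these terms is at most $2n\sqrt{\nu(\omega_u)}$. After
tracing out $E^n$ or $B^n$, Lemma~\ref{lemma:continuity} therefore applies
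with $w=2\sqrt{\nu(\omega_u)}$. Its bound is affine in $w$, and the average
of $w$ over $u$ is at most $2\sqrt{\nu(\omega)}$. Now let $n\to\infty$ and
then $\lambda\to0$.
\end{proof}

\section{Strong locking: \texorpdfstring{$\mathbf{L_S=Q}$}{LS = Q}}
\label{sec:strong}
We first prove a statement about arbitrary ensembles. If a channel loses
almost none of the Holevo information, then the part of that information
which no measurement can extract is bounded by the quantum capacity. For
symmetric channels, this is an asymptotic form of the no-broadcasting
theorem~\cite{BCFJS}.

\begin{theorem}
\label{thm:broadcast}
Let $\cN$ be a finite-dimensional channel. For any sequence of finite
ensembles $\{p_x,\rho_x\}$ on $A^n$ with $I(X:A^n)-I(X:B^n)=o(n)$,
\[
  I(X:A^n)-\Iacc(X:A^n)\leq nQ(\cN)+o(n).
\]
\end{theorem}

\begin{proof}
Decompose each $\rho_x$ into its eigenvectors, and let the classical variable
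$Z$ record both $x$ and the eigenvector. Let $\rho^{ZB^nE^n}$ be the state
after $V^{\ox n}$. It is pure for each value of $Z$, and $X$ is a function
of $Z$.

By assumption $I(X:E^n|B^n)_\rho=o(n)$. Apply
Proposition~\ref{prop:readout} to $\rho^{XB^nE^n}$, with $F=B^n$ and $G=E$.
We get an instrument on $C=B^nE_T$, and a final state $\omega^{ZYB^nE^n}$.
Applying $V^{\ox n}$ and then this instrument is a measurement on $A^n$, so
\begin{equation}
  \label{eq:gain}
  \Iacc(X:A^n)\geq I(X:Y)=I(X:CY)_\omega-I(X:C|Y)_\omega
  \geq I(X:C)_\omega-o(n).
\end{equation}
Also $I(X:C)_\rho\geq I(X:B^n)_\rho=I(X:A^n)-o(n)$. It remains to show that
the instrument lowers $I(X:C)$ by at most $nQ(\cN)+o(n)$. We claim that
\begin{equation}\begin{split}
  \label{eq:disturbance}
  I(X:C)_\rho-I(X:C)_\omega
   &=S(C|X)_\omega-S(C|X)_\rho\\
   &\leq S(C|Z)_\omega-S(C|Z)_\rho\\
   &=S(C|Z)_\omega-S(E_{T^c}|Z)_\omega\\
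   &\leq S(B^n|Z)_\omega-S(E^n|Z)_\omega+2S(E_T)_\omega .
\end{split}\end{equation}
The first line holds because $\omega^C=\rho^C$. The second is the data
processing inequality $I(Z:C|X)_\omega\leq I(Z:C|X)_\rho$. For the third,
purity gives $S(C|Z)_\rho=S(E_{T^c}|Z)_\rho$, and the instrument does not
act on $ZE_{T^c}$. The last line is subadditivity, applied to $C=B^nE_T$ and
to $E^n=E_TE_{T^c}$.

Since $|T|=o(n)$, we have $S(E_T)_\omega=o(n)$. Since $\nu(\rho)=0$, the
last conclusion of Proposition~\ref{prop:readout} gives $\nu(\omega)\to0$.
So by Proposition~\ref{prop:repair}, and by eq.~\eqref{eq:Q} for each of the
inputs $\sigma_z$,
\begin{equation}
  \label{eq:coherent}
  S(B^n|Z)_\omega-S(E^n|Z)_\omega
  =S(B^n|Z)_{\widehat\omega}-S(E^n|Z)_{\widehat\omega}+o(n)
  \leq nQ(\cN)+o(n).
\end{equation}
Together with eqs.~\eqref{eq:gain} and~\eqref{eq:disturbance}, this proves
the theorem.
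\end{proof}

\begin{theorem}
\label{thm:strong}
For every finite-dimensional channel, $L_S(\cN)=Q(\cN)$.
\end{theorem}

\begin{proof}
The bound $L_S\geq Q$ is in~\cite[Sec.~5.1]{Guha}: one sends the ciphertext
of the locking scheme of Fawzi, Hayden and Sen~\cite{FHS} through a quantum
error correcting code.

Conversely, for a sequence of strong locking codes, eq.~\eqref{eq:entropic}
gives
\[
  \log|M|-o(n)=I(M:B^n)\leq I(M:A^n)\leq\log|M| .
\]
So Theorem~\ref{thm:broadcast} applies to the uniform ensemble of the
$\rho_m$. As $\Iacc(M:A^n)=o(n)$, it yields $\log|M|\leq nQ(\cN)+o(n)$.
\end{proof}

In particular $L_S\leq P$. The gap can be arbitrarily large, since there are
channels with $Q\leq1$ and $P=\log d$~\cite{LLSS}. Also, every formula for
the quantum capacity is now one for $L_S$. For the $d$-dimensional erasure
channel $\cE_p$ with erasure probability $p$, for instance,
$L_S(\cE_p)=\max\{0,1-2p\}\log d$~\cite{BDS}.

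\begin{example}
\label{example:symmetric}
For Winter's channels, Theorem~\ref{thm:strong} gives $L_S(\cS_k)=0$ for all
$k\geq2$. Furthermore $\cS_k=\cS_{k-1}\circ\cS_k^c$. Hence, as noted
in~\cite{Winter}, Eve's states in a weak locking code for $\cS_k$ form a
strong locking code for $\cS_{k-1}$. It follows that
\[
  L_W(\cS_k)=0\quad\text{for all }k\geq3 .
\]
Among the locking capacities of the $\cS_k$ with $k\geq2$, only $L_W(\cS_2)$
is positive.
\end{example}

\begin{remark}
The measurement in the proof of Theorem~\ref{thm:broadcast} acts only on
$B^n$ and on $o(n)$ of the environments. These few environments cannot be
omitted. In the codes of~\cite[Thm.~13]{Winter} for $\cS_2$, a channel with
$Q=0$, the systems $B^n$ alone are locked, because they are in the same
state as $E^n$.
\end{remark}

\section{Weak locking: channels with
\texorpdfstring{$\mathbf{L_W=0=P}$}{LW = 0 = P}}
\label{sec:weak}
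The last remark suggests that weak locking over a channel with $P=0$ breaks
down once Eve sees a small part of Bob's output. Ordinary noise gives her
this.

Call a channel $\cD$ \emph{leaky} if its complement $\cD^c$ is injective as
a linear map. If $\cD$ has Kraus operators $J_a$, the matrix elements of
$\cD^c(\sigma)$ are $\tr\sigma J_b^\dagger J_a$. So $\cD$ is leaky exactly
when the products $J_b^\dagger J_a$ span all operators. One example is
\begin{equation}
  \label{eq:replace}
  \cD(\sigma)=(1-\lambda)\sigma+\lambda\,v\tr\sigma,
  \qquad 0<\lambda\leq1,
\end{equation}
for any state $v$. Its Kraus operators include non-zero multiples of
$\ketbra{e}{j}$ for all basis vectors $\ket{j}$, with $\ket{e}$ an
eigenvector of $v$. This covers depolarizing and erasure noise. Qubit
amplitude damping of any positive strength is leaky as well.

\begin{theorem}
\label{thm:weak}
Let $\cM$ and $\cD$ be finite-dimensional channels, with $P(\cM)=0$ and
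$\cD$ leaky. Then
\[
  L_W(\cD\circ\cM)=0 .
\]
In fact, for any sequence of codes for $\cD\circ\cM$ with vanishing error
and sublinear key, Eve has measurements whose outcome $Y$ satisfies
$S(M|Y)=o(n)$.
\end{theorem}

\begin{proof}
Let $V:A\to B\ox E$ be an isometry for $\cM$, and $W:B\to B'\ox G$ one for
$\cD$. Bob receives $B'^n$ and Eve holds $E^nG^n$. We write $\rho$ for the
joint state with the message, both before and after $W^{\ox n}$.

\emph{1. The measurement.} By eq.~\eqref{eq:P}, $P(\cM)=0$ means that
\begin{equation}
  \label{eq:lessnoisy}
  I(X:B^n)\leq I(X:E^n)\quad\text{for every ensemble on }A^n .
\end{equation}
Together with data processing and Remark~\ref{rem:entropic}, this gives
\begin{equation}
  \label{eq:chain}
  I(M:G^n|E^n)_\rho\leq S(M|E^n)_\rho\leq S(M|B^n)_\rho
  \leq S(M|B'^n)_\rho=o(n).
\end{equation}
Thus Proposition~\ref{prop:readout} applies with $X=M$ and $F=E^n$. Its
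instrument acts on $C=E^nG_T$, so Eve can perform it. Let $Y$ be its outcome
and $\omega$ the final state.

\emph{2. The final state has small defect for $\cM$.} For $i\notin T$ the
systems $B_i'G_i$ were not touched. They still lie in the range of $W$, and
we identify them with $B_i$. For $i\in T$, we discard $B_i'G_i$ and put a
system $B_i$ in a fixed pure state in their place. This defines a state
$\xi^{MYB^nE^n}$, which is used only in the analysis. For $i\notin T$,
\begin{equation}
  \label{eq:leak}
  (\cD^c\ox\id)\bigl(\xi^{B_iE_i}-\rho^{B_iE_i}\bigr)
  =\omega^{G_iE_i}-\rho^{G_iE_i}.
\end{equation}
The map $\cD^c\ox\id$ is injective on a finite-dimensional space. So there
is a constant $c$, independent of $n$, with
$\|\Delta\|_1\leq c\|(\cD^c\ox\id)\Delta\|_1$ for all operators $\Delta$ on
$BE$. As $\rho^{B_iE_i}$ is supported on $\Pi=VV^\dagger$,
\[
  \nu(\xi)\leq\frac{|T|}{n}
   +\frac cn\sum_{i\notin T}\bigl\|\omega^{G_iE_i}-\rho^{G_iE_i}\bigr\|_1
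   \longrightarrow0 .
\]

\emph{3. The outcome reveals the message.} Apply
Proposition~\ref{prop:repair} to $\xi$, with $Z=(M,Y)$, using both $U=Y$ and
$U=Z$. For each value of $Y$, the repaired state comes from an input
ensemble indexed by $M$, and so it obeys eq.~\eqref{eq:lessnoisy}. Therefore
\[
  I(M:B^n|Y)_\xi\leq I(M:E^n|Y)_\xi+o(n)\leq I(M:C|Y)_\omega+o(n)=o(n).
\]
On the other hand, $MB_{T^c}$ is in the same state in $\xi$ as in $\rho$. By
eq.~\eqref{eq:chain},
\[
  S(M|B^nY)_\xi\leq S(M|B_{T^c})_\rho
  \leq S(M|B^n)_\rho+2S(B_T)_\rho=o(n).
\]
Adding the last two displays gives $S(M|Y)=o(n)$. For weak locking codes we
also have $I(M:Y)=o(n)$, and hence $\log|M|=o(n)$.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Let $\cN$ be a finite-dimensional channel, and for $0\leq t\leq1$ let
\[
  \cN_t(\sigma)=t\,\cN(\sigma)+(1-t)\frac{\1}{|B|}\tr\sigma .
\]
There is a $t_*\in[0,1]$ such that $L_W(\cN_t)$ and $P(\cN_t)$ are both zero
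for $t<t_*$, and both positive for $t>t_*$. Moreover, among all channels
from $A$ to $B$, those with $L_W>0=P$ have Lebesgue measure zero.
\end{corollary}

\begin{proof}
The set $\mathcal{Z}$ of channels with $P=0$ is compact, because
eq.~\eqref{eq:P} expresses $P$ as a supremum of continuous functions. Let
$t_*$ be the largest $t$ with $\cN_t\in\mathcal{Z}$. For $t>t_*$ we have
$L_W\geq P>0$. For $t<t_*$, the channel $\cN_t$ is $\cN_{t_*}$ followed by a
channel of the form~\eqref{eq:replace}, and Theorem~\ref{thm:weak} applies.

Now take the completely depolarizing channel as the origin of the affine
space spanned by the channels, and let $s$ be its dimension. For $t<1$ we
have just seen that $L_W=0$ on $t\mathcal{Z}\subseteq\mathcal{Z}$. So the
channels in question lie in $\mathcal{Z}\setminus t\mathcal{Z}$. This set
has volume $(1-t^s)\operatorname{vol}\mathcal{Z}$, which tends to $0$ as
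$t\to1$.
\end{proof}

\begin{example}
For $p>\frac12$, the erasure channel $\cE_p$ is $\cE_{1/2}$ followed by the
channel~\eqref{eq:replace} with $\lambda=2p-1$ and $v$ the erasure flag.
Thus $L_W(\cE_p)=0$ in every dimension.

Likewise $L_W\bigl((\cS_2)_t\bigr)=0$ for all $t<1$, whereas
$L_W(\cS_2)\geq\frac12\log d$ by~\cite[Thm.~13]{Winter}. So $L_W$ is a
discontinuous function of the channel.
\end{example}

Finally we turn to the amortized capacity. Its gap to $L_W$ can be nearly
the logarithm of the output dimension.

\begin{corollary}
\label{cor:activation}
The channel $\cS_3$ with output dimension $d$ has $L_W(\cS_3)=0$, but
\[
  \overline{L}_W(\cS_3)\geq\log\frac d6
  \qquad\text{and}\qquad
  L_W^{(u)}(\cS_3)\geq\log\frac d6 .
\]
Hence $L_W$ is not additive with a noiseless channel, and it is not given by
the regularization of eq.~\eqref{eq:upper}.
\end{corollary}

\begin{proof}
The first claim is in Example~\ref{example:symmetric}. For the second we use
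the following case of~\cite[Thm.~10]{Winter}. Suppose a channel has the
isometry $\ket{x}\mapsto\ket{b_x}^B\ket{e_x}^E$, with the $\ket{b_x}$
orthonormal. For a distribution $(p_x)$, put
$\overline e=\sum_xp_x\proj{e_x}$ and
$\Gamma_x=p_x\,\overline e^{\,-1/2}\proj{e_x}\,\overline e^{\,-1/2}$. Then
$L_W$ is at least the minimum, over states $\phi$ on the support of
$\overline e$, of the entropy of the distribution $(\tr\phi\Gamma_x)_x$.

Let $U_1,\ldots,U_\ell$ be a unitary $4$-design on $\CC^d$, which exists
by~\cite{SZ}. For $x=(a,j)$ let $\ket{\psi_x}=U_a\ket{j}$, and let $x$ be
uniform. Alice sends $\ket{\psi_x}^{\ox3}$ through $\cS_3$ and $\ket{a}$
through $\id_\ell$. Bob's vectors $\ket{\psi_x}\ket{a}$ are orthonormal, so
on the span of these inputs $\cS_3\ox\id_\ell$ has the above form, with
$\ket{e_x}=\ket{\psi_x}^{\ox2}$. Let $\Pi_k$ project onto $\Sym^k(\CC^d)$,
of dimension $s_k=\binom{d+k-1}{k}$. By the design property,
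$\Gamma_x=\frac{s_2}{\ell d}\proj{\psi_x}^{\ox2}$ and
\[
  \sum_x(\tr\phi\Gamma_x)^2
  =\frac{s_2^2}{\ell d}\cdot\frac{\tr\phi^{\ox2}\Pi_4}{s_4}
  \leq\frac{6}{\ell d}.
\]
So the entropy is at least $\log(\ell d/6)$ for every $\phi$, and
$L_W(\cS_3\ox\id_\ell)\geq\log\ell+\log(d/6)$.

The distribution of $X$ given any outcome of a measurement on $E$ has the
form $(\tr\phi\Gamma_x)_x$. Hence $\Iacc(X:E)\leq\log6$ for this ensemble.
For $\cS_3$ alone $I(X:B)=\log d$, which proves the third claim.
\end{proof}

\section{The pure-loss channel}
\label{sec:loss}
Enigma machines were proposed for optical links. The pure-loss channel
$\cL_\eta$ mixes a bosonic mode with the vacuum on a beam splitter of
transmissivity $\eta$, and its complement is $\cL_{1-\eta}$. We fix
$0<N<\infty$ and require the input, averaged over message and key, to have
mean photon number at most $nN$. The signal states are otherwise arbitrary.
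For coherent state encodings, Guha \emph{et al.}~\cite{Guha} had bounded the
strong locking rate by $\log e$, and the weak one by $P+\log e$.

\begin{theorem}
\label{thm:loss}
Under this constraint, for all $0\leq\eta\leq1$,
\[
  L_S(\cL_\eta)=Q_N:=\max\bigl\{0,\ g(\eta N)-g((1-\eta)N)\bigr\}.
\]
Furthermore, $L_W(\cL_\eta)=0$ for all $\eta<\frac12$.
\end{theorem}

\begin{proof}
The number $Q_N$ is the energy-constrained quantum capacity~\cite{WQ}. The
ciphertexts of~\cite{FHS} average to the maximally mixed state. Sending them
through an energy-constrained quantum code therefore respects the
constraint, and $L_S\geq Q_N$.

For the converses we follow the proofs of
Theorems~\ref{thm:broadcast},~\ref{thm:strong} and~\ref{thm:weak}. In the
last of these we take $\cM=\cL_{1/2}$, which satisfies
eq.~\eqref{eq:lessnoisy} by symmetry, and $\cD=\cL_{2\eta}$. Five steps need
attention. Let $\cT_d$ be the channel in eq.~\eqref{eq:gentle}, where $\Pi$
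projects onto the states with fewer than $d$ photons and $v$ is the vacuum.

\emph{1. Entropy bounds.} A set of $s$ modes with mean photon number at most
$nN$ has entropy at most $s\,g(nN/s)$. This is $O(n)$ for $s=O(n)$, and
$o(n)$ for $s=o(n)$. It replaces the dimension bounds on $S(B^n)$, $S(C)$,
$S(E_T)$ and $S(B_T)$. The instrument preserves the state of every single
mode, since each mode is either part of $C$ or untouched. So $\omega$ and
$\xi$ obey the same photon number bound as $\rho$, if we use the vacuum as
the fixed state in $\xi$. The variable $Z$ may now be countable, but the
entropies conditioned on it are finite by concavity.

\emph{2. Proposition~\ref{prop:readout}.} Choose $T$ as before. The
instrument of Lemma~\ref{lemma:readout} depends only on $\rho^{XC}$ and $r$.
For $i\notin T$ we apply part (iii) to the extension by the $d$-dimensional
system $\cT_d(G_i)$, whose conditional mutual information is still at most
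$\gamma_n$. The probability $q_i$ of finding at least $d$ photons in $G_i$
is the same in $\rho$ and $\omega$, and $\frac1n\sum_iq_i\leq N/d$. Using
eq.~\eqref{eq:gentle} for both states,
\[
  \frac1n\sum_{i=1}^n\tfrac12\bigl\|\omega^{FG_i}-\rho^{FG_i}\bigr\|_1
  \leq\tau_r(\gamma_n,d)+4\sqrt{N/d}\,.
\]
This tends to $0$ if $r$ and $d$ tend to infinity slowly enough.

\emph{3. Proposition~\ref{prop:repair}.} Let $v$ be the two-mode vacuum. The
projector $VV^\dagger$ commutes with the total photon number, so the repair
does not raise the mean photon number. In particular, the average of the
$\sigma_z$ satisfies the input constraint.

The channel $\cT_d$ has the isometry $\ket{j}\mapsto\ket{j}\ket{0}$ for
$j<d$, and $\ket{j}\mapsto\ket{0}\ket{j}$ for $j\geq d$. Apply it to all
modes of $B^n$, or of $E^n$, in $\omega$ or in $\widehat\omega$. Averaged
over the sites and over $U$, the discarded mode has mean photon number at
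most $N$, and weight at most $N/d$ outside the vacuum. For $d\geq2N$ its
entropy is thus at most
\[
  \theta_d=h(N/d)+\frac Nd\,g(d).
\]
By the Araki--Lieb inequality, subadditivity and concavity, the truncation
changes $S(B^n|U)$ and $S(E^n|U)$ by at most $n\theta_d$. The decomposition
of $\omega_u-\widehat\omega_u$ keeps its properties under $\cT_d^{\ox n}$,
so Lemma~\ref{lemma:continuity} applies to the truncated states. The
conditional entropies of $\omega$ and $\widehat\omega$ therefore differ by
at most $2n\theta_d+o(n)$ for each $d$, and $\theta_d\to0$ as $d\to\infty$.

\emph{4. Equation~\eqref{eq:coherent}.} For $\eta\leq\frac12$ the channel is
anti-degradable, and no input has positive coherent information. For
$\eta>\frac12$ it is degradable. The coherent information is then concave,
and it is at most $nQ_N$ for inputs that satisfy the constraint~\cite{WQ}.
In both cases its average over the $\sigma_z$ is at most $nQ_N$. This
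completes the proof of $L_S\leq Q_N$.

\emph{5. The defect of $\xi$.} The map $\cD^c\ox\id=\cL_{1-2\eta}\ox\id$ is
injective on two-mode states. Indeed, it rescales one argument of the
characteristic function by $\sqrt{1-2\eta}>0$ and multiplies by a Gaussian.
The two-mode states with mean photon number at most $N$ form a compact set
in trace norm, so on this set the map has a uniformly continuous inverse.
The site averages $\overline\xi=\frac1n\sum_i\xi^{B_iE_i}$ and
$\overline\rho=\frac1n\sum_i\rho^{B_iE_i}$ lie in this set. By
eq.~\eqref{eq:leak}, step 2 and $|T|=o(n)$, the distance between their
images tends to $0$. Hence
$\nu(\xi)\leq\|\overline\xi-\overline\rho\|_1\to0$. The rest of the proof of
Theorem~\ref{thm:weak} is unchanged.
\end{proof}

\section{Conclusion and open questions}
\label{sec:further}
For finite-dimensional channels and a sublinear key, the best rate of strong
locking is attained by locking the message first and then applying quantum
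error correction. Weak locking can achieve far higher rates than private
communication~\cite{Winter}, but by Corollary~\ref{cor:threshold} the two
have the same threshold under added depolarizing noise. On a pure-loss link
with bounded energy, both are impossible once more than half of the light is
lost. Beyond these thresholds an enigma machine needs a further resource,
such as key at a linear rate, interaction, or a restriction on Eve's memory.

Our proofs give only a very weak lower bound on the key rate needed there,
because each round of Lemma~\ref{lemma:readout} takes a square root. What is
the true trade-off between key rate and locked rate near zero key? A linear
bound would follow from the inequality
\[
  I(X:B)+I(X:E)\ \stackrel{?}{\leq}\ I(X:BE)+\Iacc(X:BE)
\]
for cq-states, at least for strong locking over channels with $P=0$. We have
neither a proof of it nor a counterexample.

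We also do not know which of the channels that lie exactly at the threshold
have $L_W>0$. Finally, the model has no two-way public discussion. Our
argument needs the state before Eve's measurement to be supported on a
tensor power of one projector, and this can fail after conditioning on
messages from Bob. It remains open whether the accessible information
criterion improves the noise threshold of two-way key distribution.

\appendix

\section{Entropy continuity via depolarizing noise}
\label{app:continuity}
The idea, taken from Polyanskiy and Wu~\cite{PW}, is that after a little
local noise the logarithm of a state depends only weakly on each site.

\begin{proof}[Proof of Lemma~\ref{lemma:continuity}]
Let $\cD$ be the channel~\eqref{eq:replace} with $v=\1/d$. The state
$\widetilde\sigma=\cD^{\ox n}(\sigma)$ is invertible. With
$\mu_i=\frac1d\1_i\ox\tr_i\widetilde\sigma$, we have
\[
  \lambda\mu_i\leq\widetilde\sigma\leq d^2\mu_i .
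\]
The first inequality follows from the form of $\cD$ on site $i$. The second
holds because $\mu_i$ is the average of $\widetilde\sigma$ under conjugation
by the $d^2$ Weyl operators on that site. By operator monotonicity, the
spectrum of $\log\widetilde\sigma-\log\mu_i$ lies in an interval of length
$\log(d^2/\lambda)$. The operator $\log\mu_i$ acts trivially on site $i$. So
every Hermitian $\Delta$ with $\tr_i\Delta=0$ satisfies
\[
  \bigl|\tr\Delta\log\widetilde\sigma\bigr|
  \leq\tfrac12\|\Delta\|_1\log\frac{d^2}{\lambda}.
\]
We apply this to the given decomposition of $\rho-\sigma$, and to
\[
  \sigma-\widetilde\sigma
  =\sum_{i=1}^n\cD_1\cdots\cD_{i-1}\bigl(\sigma-\cD_i(\sigma)\bigr),
\]
whose terms have trace norm at most $2\lambda$. By the non-negativity of the
relative entropy,
\[
  S(\rho)\leq-\tr\rho\log\widetilde\sigma
  \leq S(\widetilde\sigma)+n(w+\lambda)\log\frac{d^2}{\lambda}.
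\]
Finally, $\cD$ is a mixture of unitary channels whose weights have entropy
at most $h(\lambda)+2\lambda\log d$. Thus
$S(\widetilde\sigma)\leq S(\sigma)+n\bigl(h(\lambda)+2\lambda\log d\bigr)$.
Exchanging $\rho$ and $\sigma$ gives the bound in the other direction.
\end{proof}

\end{document}
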